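\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\Normal}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\vv}{\mathbf v}

\title{\bf Explicit quantization schemes for Gaussian processes with regular
spectrum, optimal up to a constant factor in size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a closed formula for quadratic quantizers of a Gaussian process whose
Karhunen-Lo\`eve expansion is known and whose eigenvalues are comparable to a
regularly varying sequence. For all large $n$ it produces at most $n$ paths
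which are at least as accurate as an optimal codebook of size $n/K$, with $K$
independent of $n$. Each path is computed from its index in a number of
operations polynomial in $\log n$, without optimization or random choices.
With equal weights, the paths are also asymptotically optimal in Wasserstein
distance. The same holds for the standard normal distribution in high dimension
at any fixed positive rate.
\end{abstract}

\noindent{\em MSC: 60G15, 60E99, 94A34, 11T23.}

\section{Introduction}

A functional quantizer replaces a stochastic process by a finite list of paths.
The best lists are usually obtained by random sampling or by numerical
optimization. This paper is about writing such a list down.

Let $X$ be a nonzero centered Gaussian vector in a separable Hilbert space $H$.
Its Karhunen-Lo\`eve expansion is $X=\sum_j\lambda_j^{1/2}\xi_ju_j$, where
$\lambda_1\ge\lambda_2\ge\dots>0$, the $u_j$ are orthonormal and the $\xi_j$
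are independent standard normal variables. The error of a finite codebook
$\alpha\subset H$ and the minimal error at level $n$ are
\[
e(\alpha):=\Big(\E\min_{a\in\alpha}\|X-a\|^2\Big)^{1/2},\qquad
e_n(X):=\inf\{e(\alpha):\operatorname{card}\alpha\le n\}.
\]
See \cite{GL} for the finite-dimensional theory. In infinite dimension the
high-resolution behaviour is governed by the decay of the eigenvalues. Recall
that a positive measurable function $\varphi$ is regularly varying with index
$-b$ if $\varphi(cx)/\varphi(x)\to c^{-b}$ as $x\to\infty$, for all $c>0$.

\begin{Thm}[\cite{LP04}]
If $\lambda_j\sim\varphi(j)$, where $\varphi$ is decreasing and regularly
varying with index $-b<-1$, then
\[
e_n(X)^2\sim\Big(\frac b2\Big)^{b-1}\frac b{b-1}\,\varphi(\log n)\log n
\qquad\text{as } n\to\infty .
\]
\end{Thm}

Luschgy, Pag\`es and Wilbertz \cite{LPW} attain this constant by product
quantizers, built from blocks of about $(\log n)^\vartheta$ coefficients with
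$0<\vartheta<1$; see also \cite{LP14}. Two things separate this from a full
solution of the construction problem. Each block requires an optimal quantizer
of a normal distribution of growing dimension, and these are unknown. Also,
since the error depends on $n$ through $\log n$, an asymptotically optimal
codebook may still use $n^{o(1)}$ times as many paths as necessary.

Source coding has the same gap. For memoryless sources in dimension $d$, under
regularity assumptions, random codebooks exceed Shannon's bound by a total of
about $\frac12\log d$ nats, and this is the best possible
(see \cite{ZYW} for finite alphabets and \cite{KV} for related bounds).
Polar codes and polar lattices \cite{KU,LSL} reach Shannon's bound to first
order and have fast encoders. Trellis designs such as those of \cite{MGL}
perform very well numerically. However, for the constructions known to us that
are deterministic and computable in time polynomial in $d$, the bounds on the
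total loss for a Gaussian source grow at least like a power of $d$. In terms of
codebook size this is a factor $\exp(d^c)$.

We reduce this factor to a constant. Suppose that $\lambda_j$ is comparable to
a regularly varying sequence and that $(\lambda_j,u_j)$ is given. For large $n$
we define, by a formula, a codebook $\alpha_n$ of at most $n$ paths such that
\begin{equation}\label{intro}
e_n(X)\le e(\alpha_n)\le e_{\lfloor n/K\rfloor}(X),\qquad
e(\alpha_n)=\big(1+O(1/\log n)\big)\,e_n(X),
\end{equation}
where $K$ depends only on the eigenvalue sequence. The formula uses arithmetic
in two binary fields and the normal quantile function. The result is
asymptotic: the threshold on $n$ is far beyond the range of the numerical
tables in \cite{LPW}. For any fixed $\epsilon>0$, nearest neighbour search can
be done in $n^\epsilon$ operations at the price of a larger $K$, but we do not
obtain an encoder that is polynomial in $\log n$.

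The tools have well-known origins. They are small-bias sets \cite{NN,AGHP} and
their smoothing property \cite{DS}, the soft covering lemma \cite{HV,Cuff}, and
codes which can be decoded from one observation while looking like noise in a
coarser one \cite{Wy}. Using every member of a small ensemble goes back to
Justesen \cite{Ju}. Transmitting one seed and reusing it over many blocks is
familiar from wiretap coding \cite{BT}. What we add is a way to combine them so
that neither the blocks nor the seed cost any rate. We start from product
quantizers with slightly too few points and complete them by changes of sign.

Section 2 describes the design and proves a finite-level form of
\eqref{intro}. Section 3 shows that the paths can be given equal weights, and
treats regular spectra, the normal distribution, Brownian motion and
Riemann-Liouville processes.

\section{Explicit functional quantizers}

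Let $n\ge2$. Define the water level $\theta>0$, the dimension $d$ and Shannon's
distortion $D$ by
\begin{equation}\label{water}
\frac12\sum_j\log^+\frac{\lambda_j}{\theta}=\log n,\qquad
d:=\operatorname{card}\{j:\lambda_j>\theta\},\qquad
D:=d\theta+\sum_{j>d}\lambda_j .
\end{equation}
For $j\le d$ put $\rho_j:=(1-\theta/\lambda_j)^{1/2}$ and
$r_j:=\frac12\log(\lambda_j/\theta)$, and let $V:=\sum_{j\le d}\rho_j^2$.
Our only assumption on the spectrum is that, for some $\kappa\in(0,1)$,
\begin{equation}\label{A}
V\ge\kappa d\qquad\text{and}\qquad\lambda_1\le\theta\,d^{1/\kappa}.
\end{equation}
We identify the span of $u_1,\dots,u_d$ with $\R^d$. The standard normal
distribution function is $\Phi$.

\medskip\hrule\smallskip
\noindent{\bf Quantizer Design} (sign-twisted product quantizer)
\smallskip\hrule\medskip

\noindent{\bf Require:} $(\lambda_j,u_j)_{j\le d}$, $\theta$, and a parameter
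$\eta\in[d^{-1/16},1/10]$.

\smallskip
\noindent{\bf Block allocation:} Put $m:=\lceil d^{3/4}\rceil$ and
$l:=\lceil d/m\rceil$. For $i=1,\dots,m$ put
\[
J_i:=\{j\le d:j\equiv i \bmod m\},\quad R_i:=\sum_{j\in J_i}r_j,\quad
V_i:=\sum_{j\in J_i}\rho_j^2,\quad n_i:=\big\lceil e^{R_i-\eta V_i}\big\rceil .
\]
Set $N:=4^{l^2}n_1\cdots n_m$, $k:=\lfloor\log_2(n/N)\rfloor$ and
$t:=\lceil d/k\rceil$.

\smallskip
\noindent{\bf Base points:} Fix a basis of $\F_{2^{l^2}}$ over $\F_2$. It
identifies field elements with strings of $l^2$ bits, hence with integers below
$2^{l^2}$. Cut the string of an element $x$ into $l$ words
$w_1(x),\dots,w_l(x)\in\{0,\dots,2^l-1\}$. A {\em seed} is a pair
$\sigma=(\sigma_0,\sigma_1)$ of field elements, and
$\sigma[1],\sigma[2],\dots$ are its $2l^2$ bits, repeated periodically. For
each of the $N$ indices $v=(\sigma,v_1,\dots,v_m)$ with $0\le v_i<n_i$, and for
$j=i+(p-1)m\in J_i$, put
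\[
\gamma_j(v):=\Phi^{-1}\Big(\frac{w_p(\sigma_0+\sigma_1v_i)+1/2}{2^l}\Big),
\qquad
y_j(v):=\sqrt{\lambda_j-\theta}\times
\begin{cases}(-1)^{\sigma[j]}\,|\gamma_j(v)|,& j\le m,\\
\gamma_j(v),& j>m.\end{cases}
\]

\noindent{\bf Signs:} Fix a basis of $\F_{2^k}$. For $z\in\F_{2^k}$ let
$s_j(z)$ be $1$ or $-1$ according as the $j$th bit of
$(z,z^3,z^5,\dots,z^{2t-1})$ is $0$ or $1$.

\smallskip
\noindent{\bf Quantizer:} $\alpha_n$ consists of the points
\begin{equation}\label{formula}
a(z,v):=\sum_{j=1}^d s_j(z)\,y_j(v)\,u_j .
\end{equation}
\hrule\medskip

There are $2^kN\le n$ pairs $(z,v)$. For fixed $z$ and $\sigma$ the points
\eqref{formula} form a product quantizer with $m$ blocks.

\begin{Thm}\label{main}
For every $\kappa\in(0,1)$ there are constants $d_0$, $C$ and $K$ with the
following property. If \eqref{A} holds and $d\ge d_0$, then the design is well
defined, and:
\begin{enumerate}
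\item[(a)] $D+\theta\log d-C\theta\le e_n(X)^2\le e(\alpha_n)^2
\le D+\theta\log d+4\theta\log(1/\eta)+C\theta$.
\item[(b)] $e(\alpha_n)\le e_{n'}(X)$ whenever $1\le n'\le\eta^2n/K$.
\item[(c)] Given the block allocation, the coefficients of $a(z,v)$ are
obtained from $(z,v)$ by $(\log n)^{O(1)}$ bit operations and $O(d)$ real
operations, including evaluations of $\Phi^{-1}$. A codeword nearest to a given
point of $\R^d$ can be found in at most $n^{3\eta}$ such operations.
\end{enumerate}
\end{Thm}

The idea is as follows. The base points are sparse enough that noise of variance
$\theta$ does not confuse them, so they serve almost disjoint regions. This
remains true for different seeds, because the seed is written in the signs of
the first $m$ coordinates. They are also dense enough that, after adding the
noise and randomizing the signs, one sees the Gaussian source. Finally, the
patterns $s(z)$ are as effective as random signs, up to a constant factor in
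their number when $\eta$ is fixed.

\medskip
From now on $c,C>0$ depend only on $\kappa$ and may change from line to line,
and $d$ is large in terms of $\kappa$. Note that $l\sim d^{1/4}$ and
$\operatorname{card}J_i\le l$.

By \eqref{A}, at least $\kappa d/2$ indices satisfy $\rho_j^2\ge\kappa/2$.
Since $\rho_j$ is nonincreasing, these include $1,\dots,m$, and moreover
$V_1\ge\dots\ge V_m\ge V_1-1\ge V/m-1$. Thus, for $i\le m$ and $j\le d$,
\begin{equation}\label{P}
V_i\ge cl,\qquad \rho_i\ge c,\qquad |\log n_i-R_i+\eta V_i|\le1,\qquad
\rho_j^2/2\le r_j\le C\log d .
\end{equation}
It follows that $\eta V_i\ge cl^{3/4}$ and
$e^{cl}\le n_i\le e^{Cl\log d}\le2^{l^2}$. Further,
$\log(n/N)=\eta V-O(m)\ge c\eta d$. So the design is well defined,
$t\le C/\eta$, and
\begin{equation}\label{delta}
\delta^2:=4t^2\,2^{-k}\le C\eta^{-2}N/n .
\end{equation}

We use Bernstein's inequality in the following form. A sum of at most $p$
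independent centered variables with uniformly exponential tails exceeds $x$ in
absolute value with probability at most $2e^{-cx^2/p}$, for $0\le x\le p$.

Let $\zeta:=(\langle X,u_j\rangle)_{j\le d}$, with density $f$. Let
$Z\sim\Normal(0,\theta I_d)$, with density $\phi$. For $x,y\in\R^d$ set
\[
\iota(x,y):=\log\frac{\phi(x-y)}{f(x)}=\sum_{j=1}^d\iota_j(x,y),\qquad
\iota_j(x,y):=r_j+\frac{x_j^2}{2\lambda_j}-\frac{(x_j-y_j)^2}{2\theta}.
\]
Since $\sum_jr_j=\log n$, every finite $\alpha\subset\R^d$ satisfies
\begin{equation}\label{identity}
e(\alpha)^2=D+2\theta\Big(\log n-\E\max_{a\in\alpha}\iota(\zeta,a)\Big).
\end{equation}
Sign vectors $s\in\{\pm1\}^d$ act on $\R^d$ coordinatewise. They preserve $f$
and $\phi$, and $\iota(sx,sy)=\iota(x,y)$.

We begin with the lower bound. It is a change of measure of a standard kind
(compare \cite{KV}).

\begin{Lem}\label{lower}
For every $n'\ge1$,
$\;e_{n'}(X)^2\ge D+\theta\log d+2\theta\log(n/n')-C\theta$.
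\end{Lem}

\begin{proof}
Fix $y\in\R^d$. Up to an additive constant, $\iota(y+Z,y)$ has the form
$\sum_j(\beta_jG_j-\rho_j^2G_j^2/2)$, with real $\beta_j$ and independent
standard normal $G_j$. The modulus of its characteristic function at $\omega$
is at most
\[
\prod_j(1+\rho_j^4\omega^2)^{-1/4}\le(1+\kappa^2\omega^2/4)^{-\kappa d/8}.
\]
By Fourier inversion its density is at most $Cd^{-1/2}$. Hence, for all real $r$,
\[
\P(\iota(\zeta,y)\ge r)
=\E\big[e^{-\iota(y+Z,y)}\one_{\{\iota(y+Z,y)\ge r\}}\big]\le Cd^{-1/2}e^{-r}.
\]
Now write $a\in H$ as $y+a^\perp$, with $y\in\R^d$ and $a^\perp$ orthogonal to
$\R^d$. Put
\[
T(a):=\frac{2\langle X,a^\perp\rangle-\|a^\perp\|^2}{2\theta}.
\]
Then \eqref{identity} holds for any finite $\alpha\subset H$ if
$\iota(\zeta,a)$ is replaced by $\iota(\zeta,y)+T(a)$. The variable $T(a)$ is
independent of $\zeta$, and $\E e^{T(a)}\le1$ because $\lambda_j\le\theta$ for
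$j>d$. So $\iota(\zeta,y)+T(a)$ obeys the same tail bound. By a union bound,
the maximum of $n'$ such variables has expectation at most
$\log(Cn'd^{-1/2})+1$.
\end{proof}

Let $\eps$ be uniformly distributed on $\{\pm1\}^d$.

\begin{Lem}\label{signs}
For every $F:\{\pm1\}^d\to\R$,
\[
\E\Big(2^{-k}\sum_zF(s(z)\eps)-\E F(\eps)\Big)^2\le\delta^2\,\E F(\eps)^2 .
\]
In particular, $\P(s(z)\eps\notin A\text{ for all }z)\le\delta^2/\P(\eps\in A)$
for every nonempty $A\subset\{\pm1\}^d$.
\end{Lem}

\begin{proof}
The characters of $\{\pm1\}^d$ diagonalize the averaging operator. Every linear
form on $\F_{2^k}$ is $x\mapsto\operatorname{Tr}(\beta x)$ for some $\beta$.
Hence the eigenvalue of a nontrivial character is
$2^{-k}\sum_z(-1)^{\operatorname{Tr}P(z)}$, where $P$ is a nonzero linear
combination of $z,z^3,\dots,z^{2t-1}$. For $P$ of odd degree, Weil's bound
\cite[Theorem 5.38]{LN} states that
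$|\sum_z(-1)^{\operatorname{Tr}P(z)}|\le(\deg P-1)2^{k/2}$. So these
eigenvalues have modulus at most $\delta$, and Parseval's identity gives the
first claim. The second is Chebyshev's inequality for $F=\one_A$.
\end{proof}

Next we describe the Gaussian model which the base points imitate. Let
$Y\sim Q:=\bigotimes_{j\le d}\Normal(0,\lambda_j-\theta)$ and let $\mathcal E$
be a standard exponential variable, with $Y,Z,\mathcal E,\eps$ independent.
Then $Y+Z$ has density $f$. Put
\[
I:=\iota(Y+Z,Y),\qquad q(x,r):=e^r\,\P(\iota(x,Y)\ge r).
\]
Given $Y+Z=x$, the law of $Y$ is $e^{\iota(x,y)}Q(dy)$. Therefore $f(x)q(x,r)$
is the density of $(Y+Z,I-\mathcal E)$. Each variable $\iota_j(Y+Z,Y)-r_j$ is
half the difference of two $\chi^2_1$ variables, so Bernstein's inequality
applies to their sums.

Define $\mu(x):=\frac12\sum_j\rho_j^2(x_j^2/\lambda_j-1)$ and
\[
\mathcal T:=\Big\{x\in\R^d:\sum_jx_j^2/\lambda_j\le2d,\
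|\mu(x)|\le\sqrt d\,\log d\Big\}.
\]
Then $\E\mu(\zeta)^2\le d$ and $\P(\zeta\notin\mathcal T)\le e^{-c\log^2d}$.

\begin{Lem}\label{local}
For $x\in\mathcal T$ and $|r-\log n|\le\sqrt d$,
\[
q(x,r)\ge d^{-1/2}e^{-h(x)},\qquad\text{where } h(x):=C\big(1+\mu(x)^2/d\big).
\]
\end{Lem}

\begin{proof}
Given $Y+Z=x$ we have $Y_j=\rho_j^2x_j+\sqrt\theta\rho_jG_j$, with
$G\sim\Normal(0,I_d)$. Thus $q(x,\cdot)$ is the density of $\log n+\Sigma$,
where
\[
\Sigma:=\sum_j\Big[\frac{\rho_j^2}2\Big(\frac{x_j^2}{\lambda_j}-G_j^2\Big)
+\rho_j\sqrt{1-\rho_j^2}\,\frac{x_j}{\sqrt{\lambda_j}}\,G_j\Big]-\mathcal E .
\]
For $|\tau|\le1/2$ let $\P_\tau$ be the law under which $G$ has covariance
$(1+\tau)I_d$. Under $\P_\tau$ the mean of $\Sigma$ is $\mu(x)-1-\tau V/2$, and
its variance is at most $\frac98d+\frac38\sum_jx_j^2/\lambda_j+1\le2d$.

Choose $\tau$ so that the mean is $3\sqrt d$. This is possible for large $d$,
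and $d\tau^2\le C(1+\mu(x)^2/d)$. By Chebyshev's inequality the event
$A:=\{\sqrt d\le\Sigma\le5\sqrt d\}$ has $\P_\tau(A)\ge1/2$. The relative
entropy of $\P_\tau$ with respect to $\P_0$ is
$\frac d2(\tau-\log(1+\tau))\le d\tau^2/2$. It is also at least
$\P_\tau(A)\log(1/\P_0(A))-\log2$. Hence $\P_0(A)\ge\frac14e^{-d\tau^2}$, and
the asserted bound holds at some point $r\ge\log n+\sqrt d$.

Taking the mean to be $-3\sqrt d$ gives the bound at some
$r\le\log n-\sqrt d$. Finally, $\{(y,r):\iota(x,y)\ge r\}$ is convex. Marginals
of log-concave functions are log-concave (Pr\'ekopa's theorem), so
$q(x,\cdot)$ is log-concave. The bound therefore holds between the two points.
\end{proof}

It is convenient to perturb the base points, for the purposes of the proof
only. Let $U=(U_{\nu,j})$ be independent uniform variables on $(0,1)$. Define
$\tilde y(v)$ like $y(v)$, with $U_{v_i,j}$ in place of $1/2$ in $\gamma_j(v)$.
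Let $\vv=(\sigma,\vv_1,\dots,\vv_m)$ be a uniformly distributed index, with
$\vv,U,Z,\mathcal E,\eps$ independent. For $0\le\nu<n_i$ define
$Y^{i,\nu}\in\R^{J_i}$ by
\[
Y^{i,\nu}_j:=\sqrt{\lambda_j-\theta}\;
\Phi^{-1}\Big(\frac{w_p(\sigma_0+\sigma_1\nu)+U_{\nu,j}}{2^l}\Big),
\qquad j=i+(p-1)m .
\]
The $i$th block of $\tilde y(\vv)$ equals $Y^{i,\vv_i}$, except for the sign of
coordinate $i$. For $\nu\ne\nu'$ the pair
$(\sigma_0+\sigma_1\nu,\sigma_0+\sigma_1\nu')$ is uniformly distributed. Hence,
{\em for each $i$, the vectors $Y^{i,\nu}$ are pairwise independent and
distributed as $(Y_j)_{j\in J_i}$.}

The perturbation is very small. Consider the $2^l$ quantile intervals of
$\Normal(0,1)$. The bounded ones have total length at most $C\sqrt l$, so
they contribute at most $Cl2^{-l}$ to the mean square perturbation of
$\gamma_j(\vv)$. The two unbounded ones contribute at most $C2^{-l/2}$, by the
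Cauchy-Schwarz inequality and $|\gamma_j|\le\sqrt{2l}$. With \eqref{A} this gives
\begin{equation}\label{perturb}
\E\,\|\tilde y(\vv)-y(\vv)\|^2\le\theta e^{-cl}.
\end{equation}

The proof of Theorem \ref{main} rests on the next two properties. Put
\[
S:=\tilde y(\vv)+Z,\qquad \tilde I:=\iota(S,\tilde y(\vv)).
\]

\begin{Pro}\label{key}
(a) There is a map $\psi$ from $\R^d$ to the index set, depending measurably on
its argument and on $U$, such that $\P(\psi(S)\ne\vv)\le e^{-c\sqrt l}$.

\noindent(b) The total variation distance between the laws of
$(\eps S,\tilde I-\mathcal E)$ and $(Y+Z,I-\mathcal E)$ is at most
$e^{-c\sqrt l}$.
\end{Pro}

\begin{proof}
(a) We first recover the seed. Given $(\sigma,U)$, the variables
$S_1,\dots,S_m$ are independent, and $S_i$ has sign $(-1)^{\sigma[i]}$ with
probability
\[
\pi_i:=\frac1{n_i}\sum_{\nu<n_i}\Phi\big(|Y_i^{i,\nu}|/\sqrt\theta\big).
\]
The correlation of $Y_i$ and $Y_i+Z_i$ is $\rho_i$, so
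$\E\pi_i=\frac12+\frac1\pi\arcsin\rho_i$. By pairwise independence,
$\operatorname{Var}\pi_i\le1/n_i$. In view of \eqref{P}, outside an event of
probability $e^{-cl}$ we have $\pi_i\ge\frac12+c$ for all $i$. Each bit of
$\sigma$ occurs at least $\lfloor m/(2l^2)\rfloor\ge l/3$ times among
$\sigma[1],\dots,\sigma[m]$. By Hoeffding's inequality, majority votes recover
$\sigma$ with error probability at most $e^{-cl}$.

Given the correct seed, estimate $\vv_i$ by the unique $\nu<n_i$ with
\[
\sum_{j\in J_i\setminus\{i\}}\iota_j(S,Y^{i,\nu})\ge R_i-\eta V_i/2,
\]
and by $0$ if there is no unique such $\nu$. To bound the error, fix the value
of $\vv_i$ and average over everything else. For $\nu=\vv_i$ the sum has mean
$R_i-r_i$, and $\eta V_i/2-r_i\ge cl^{3/4}$. By Bernstein's inequality the test
fails with probability at most $e^{-c\sqrt l}$. For $\nu\ne\vv_i$ the vector
$Y^{i,\nu}$ is independent of $(S_j)_{j\in J_i\setminus\{i\}}$, so the
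exponential of the sum has mean $1$. By Markov's inequality, some wrong $\nu$
passes with probability at most $n_ie^{-R_i+\eta V_i/2}\le e^{1-\eta V_i/2}$.
A union bound over the seed and the $m$ blocks proves (a).

\smallskip
(b) Fix $i$ and put $\Delta:=e^{-\sqrt l}$. Until the last paragraph all
vectors are restricted to $J_i$, and $\iota$ denotes the sum over $J_i$.
Consider the Markov kernel which sends $y$ to
\[
O=(O_1,O_2):=\Big(\eps(y+Z),\ \Delta\big\lfloor\iota(y+Z,y)/\Delta\big\rfloor\Big).
\]
It is unchanged if signs of coordinates of $y$ are changed. Let $P_i$ be the
law of $O$ for the input $Y$. Let $W(\cdot\,|\,y)$ be the density, with respect
to $P_i$, of the law of $O$ for the input $y$. It exists for almost every $y$,
since $O_1$ has a positive density and $O_2$ is discrete. Given $(\sigma,U)$,
the output for the $i$th block of $\tilde y(\vv)$ has density
$n_i^{-1}\sum_\nu W(\cdot\,|\,Y^{i,\nu})$.

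Split $W$ into $W\one_{\{W\le\Gamma\}}$ and $W\one_{\{W>\Gamma\}}$. By pairwise
independence, the average of the first part over $\nu$ has variance at most
$\Gamma/n_i$ at almost every output value. This gives the soft covering bound
\begin{equation}\label{soft}
\E\int\Big|\frac1{n_i}\sum_\nu W(o\,|\,Y^{i,\nu})-1\Big|\,P_i(do)
\le\sqrt{\Gamma/n_i}+2\,\P\big(W(O\,|\,Y)>\Gamma\big),
\end{equation}
where $O$ is the output for the input $Y$. Take $\log\Gamma:=R_i-V_i/6$. Since
$\eta\le1/10$, we have $\Gamma/n_i\le e^{1-V_i/15}$.

To estimate the last probability, write $X_j:=Y_j+Z_j$, and let $\pi(o_2|o_1)$
be the conditional probability of $O_2=o_2$ given $O_1=o_1$ under $P_i$. Given
$Y$, each coordinate of $O_1$ is an equal mixture of $\Normal(Y_j,\theta)$ and
$\Normal(-Y_j,\theta)$. Bounding the conditional probability of $O_2$ given
$(O_1,Y)$ by $1$, we obtain
\begin{equation}\label{info}
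\log W(O\,|\,Y)\le\iota(Y+Z,Y)-\sum_{j\in J_i}L_j-\log\pi(O_2|O_1),
\end{equation}
where $L_j:=\log(1+\tanh(X_jY_j/\theta))$.

Given $(|X_j|,Y_j)$, the sign of $X_jY_j$ is $\pm1$ with probability
$(1\pm T_j)/2$, where $T_j:=\tanh(|X_jY_j|/\theta)$. Consequently
$\E e^{-L_j}=1$. As also $L_j\le\log2$, the $L_j$ have uniformly exponential
tails. Moreover $\E T_j=\E\operatorname{sign}(X_jY_j)=\frac2\pi\arcsin\rho_j$, so
\[
\E L_j=\tfrac12\E\big[(1+T_j)\log(1+T_j)+(1-T_j)\log(1-T_j)\big]
\ge\tfrac12\E T_j^2\ge\frac{2\rho_j^2}{\pi^2}\ge\frac{\rho_j^2}5 .
\]
By Bernstein's inequality, outside an event of probability $e^{-cl}$,
\[
\iota(Y+Z,Y)-\sum_{j\in J_i}L_j\le R_i-\frac{V_i}5+\frac{V_i}{60}
\qquad\text{and}\qquad|\iota(Y+Z,Y)-R_i|\le l .
\]
The second inequality confines $O_2$ to a fixed set of at most $3l/\Delta$
values. The probability that $O_2$ lies in this set and
$\pi(O_2|O_1)\le e^{-3\sqrt l}$ is at most $3le^{-2\sqrt l}$. Since
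$3\sqrt l\le V_i/60$, it follows from \eqref{info} that the right side of
\eqref{soft} is at most $e^{-c\sqrt l}$.

Given $(\sigma,U)$, the outputs of the $m$ blocks are independent. Total
variation is subadditive over products and convex, so their joint law is within
$e^{-c\sqrt l}$ of $P_1\otimes\dots\otimes P_m$. Collect the first components,
add the second components and subtract $\mathcal E$. This proves the claim with
rounded values in place of $\tilde I$ and $I$, because $(\eps Y,\eps Z)$ has
the same law as $(Y,Z)$. Rounding changes each sum by at most $m\Delta$.
Translating $\mathcal E$ by that amount changes its law by at most $m\Delta$ in
total variation, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $M:=\max_{a\in\alpha_n}\iota(\zeta,a)$ and
\[
\beta(x,r):=\P\Big(\max_v\iota(\eps x,y(v))\ge r-1\Big).
\]
The law of $\zeta$ is invariant under changes of sign, and
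$\iota(\eps x,s(z)y)=\iota(s(z)\eps x,y)$. Lemma \ref{signs} therefore gives
\begin{equation}\label{tail}
\P(M+1<r)\le\E\min\{1,\delta^2/\beta(\zeta,r)\}.
\end{equation}

We bound $\beta$ from below. Call $v$ {\em tame} if
$\|\tilde y(v)-y(v)\|\le\sqrt\theta/d$, and define
\[
\tilde q(x,r):=\frac{e^r}N\sum_v
\P\big(\psi(\eps x)=v,\ v\text{ tame},\ \iota(\eps x,\tilde y(v))\ge r\big),
\]
where the probability is over $\eps$ and $U$. Given $\vv=v$, $\eps$ and $U$,
the vector $\eps S$ has density $f(x)e^{\iota(\eps x,\tilde y(v))}$. Hence
$f(x)\tilde q(x,r)$ is the density of $(\eps S,\tilde I-\mathcal E)$ on the
event that $\psi(S)=\vv$ and $\vv$ is tame. By Proposition \ref{key} and
\eqref{perturb},
\begin{equation}\label{L1}
\iint f(x)\,|\tilde q(x,r)-q(x,r)|\,dx\,dr\le e^{-c\sqrt l}.
\end{equation}

Let $r^-:=\log n-\sqrt d$ and $r^+:=\log n-\frac12\log d$. Suppose that
$x\in\mathcal T$, $r\ge r^-$ and $\iota(\eps x,\tilde y(v))\ge r$. Then
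$\|\eps x-\tilde y(v)\|^2\le4d\theta$. If $v$ is tame, it follows that
$\iota(\eps x,y(v))\ge r-1$. The events $\{\psi(\eps x)=v\}$ are disjoint, so
\begin{equation}\label{beta}
\beta(x,r)\ge Ne^{-r}\,\tilde q(x,r)\qquad(x\in\mathcal T,\ r\ge r^-).
\end{equation}

Let $\mathcal B$ be the set of $(x,r)\in\R^d\times[r^-,r^+]$ such that
$x\notin\mathcal T$ or $\tilde q(x,r)<q(x,r)/2$. On $\mathcal T$ we have
$h\le C\log^2d$. By Lemma \ref{local} and \eqref{L1}, the measure of
$\mathcal B$ under $f(x)\,dx\,dr$ is at most
\[
\sqrt d\;\P(\zeta\notin\mathcal T)+2\sqrt d\,e^{C\log^2d-c\sqrt l}
\le e^{-c\log^2d}.
\]
On the rest of $\R^d\times[r^-,r^+]$, the bounds \eqref{delta}, \eqref{beta}
and Lemma \ref{local} give
\[
\delta^2/\beta(x,r)\le C\eta^{-2}e^{h(x)+r-r^+}.
\]
Note that $N$ has cancelled. For $A\ge1$ we have
$\int_{-\infty}^0\min\{1,Ae^r\}\,dr=1+\log A$, and $\E h(\zeta)\le C$.
Integrating \eqref{tail} thus yields
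\begin{equation}\label{bulk}
\int_{r^-}^{r^+}\P(M+1<r)\,dr\le2\log(1/\eta)+C .
\end{equation}
Integrating only over $[r^-,r^-+1]$ and using monotonicity in $r$, we get
\[
\P(M+1<r^-)\le e^{-c\log^2d}.
\]
For any fixed codeword $a$ we have $r^--M\le\|\zeta-a\|^2/(2\theta)$. By
\eqref{A} and $\|a\|^2\le2ld\lambda_1$, the right side has $L^2$-norm at most
$d^C$. The Cauchy-Schwarz inequality gives $\E(r^--M-1)^+\le1$. Adding this to
\eqref{bulk} bounds $\E(r^+-M-1)^+$, and we conclude that
\[
\E M\ge\log n-\tfrac12\log d-2\log(1/\eta)-C .
\]
By \eqref{identity} this is the upper bound in (a). Lemma \ref{lower} gives the
lower bound in (a), and also (b) for $K$ large enough.

For (c), note that $\log n\ge V/2\ge\kappa d/2$. Both fields have degree
$O(\log n)$. An irreducible polynomial of given degree over $\F_2$ can be found
deterministically in time polynomial in the degree \cite{Sh}. After that,
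\eqref{formula} requires $O(m+t)$ field operations and $O(d)$ real operations.
To find a nearest codeword, run through the pairs $(z,\sigma)$ and minimize in
each block separately. There are
$2^k4^{l^2}\le n/\prod_in_i\le e^{\eta V}\le n^{2\eta}$ pairs. Each costs
$(\log n)^{O(1)}\sum_in_i\le e^{Cl\log d}\le n^\eta$ operations.
\end{proof}

\section{Equal weights and applications}

\subsection{Cubature with equal weights}

To use a quantizer for numerical integration one also needs weights. The usual
choice is the probabilities of the Voronoi cells, which have to be computed
numerically. For the present design, equal weights are enough to first order.
Let $\mu_n$ be the law of $a(z,v)$ for uniformly distributed $(z,v)$, and let
$\mathcal W_2$ be the quadratic Wasserstein distance on $H$.

\begin{Thm}\label{equal}
Under \eqref{A}, for $d$ large in terms of $\kappa$,
\[
e_n(X)\le\mathcal W_2(\P_X,\mu_n)\le\Big(1+\frac{C\log d}{\sqrt d}\Big)e_n(X).
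\]
In particular, the right side bounds $|\E F(X)-\int F\,d\mu_n|$ for every
$1$-Lipschitz functional $F$ on $H$.
\end{Thm}

\begin{proof}
The first inequality holds because $\mu_n$ has at most $n$ atoms. For the
second we increase the noise slightly. Put $\tau:=d^{-1/2}\log d$,
$\theta':=(1+\tau)\theta$ and $\lambda_j':=\lambda_j+\tau\theta$ for $j\le d$.
Primes refer to these variances, the design being kept fixed.

Since $\lambda_j'-\theta'=\lambda_j-\theta$, the law $Q$ is unchanged. The
numbers $R_i$ and $V_i$ change by $O(l\tau)=o(1)$, so \eqref{P} remains true.
The proof of Proposition \ref{key} used the variances and the $n_i$ only
through \eqref{P}. It therefore applies to $S':=\tilde y(\vv)+Z'$ and provides
a decoder $\psi'$. The total rate $R':=\sum_jr'_j$ satisfies
\[
\log n-R'=\frac12\sum_j\log\Big(1+\frac{\tau\rho_j^2}{1+\tau(1-\rho_j^2)}\Big)
\ge\frac{\tau V}4\ge c\sqrt d\,\log d .
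\]
Let $\bar r:=(R'+\log n)/2$. By Proposition \ref{key}(b) and Bernstein's
inequality,
\[
\P(\tilde I'>\bar r)\le2\,\P(\tilde I'-\mathcal E>\bar r-1)
\le2\,\P(I'>\bar r-1)+e^{-c\sqrt l}\le e^{-c\log^2d}.
\]

Let $g$ be the density of $S'$ given $U$, and put
\[
g_1(x):=\frac1N\,\phi'\big(x-\tilde y(\psi'(x))\big)\,
\one_{\{\iota'(x,\tilde y(\psi'(x)))\le\bar r\}} .
\]
Then $g_1\le g$ and $g_1\le e^{\bar r}f'/N$. By Proposition \ref{key}(a) and
the preceding estimate, $\E\int(g-g_1)\le e^{-c\log^2d}$. Apply the
Cauchy-Schwarz inequality, then Lemma \ref{signs} to $\eps\mapsto g_1(\eps x)$
for each $x$, and then \eqref{delta}:
\[
\int\Big|2^{-k}\sum_zg_1(s(z)x)-\E_\eps\,g_1(\eps x)\Big|\,dx
\le\delta\Big(\int\frac{g_1^2}{f'}\Big)^{1/2}
\le\frac C\eta\Big(\frac{e^{\bar r}}n\Big)^{1/2}\le e^{-c\sqrt d}.
\]
So, for an independent uniform $z$, the law of $s(z)S'$ is within
$e^{-c\log^2d}$ of that of $\eps S'$ in total variation. By Proposition
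\ref{key}(b) it is also within $e^{-c\log^2d}$ of the law with density $f'$.
The $L^4$-norms under both laws are at most $d^C\sqrt\theta$. A maximal
coupling shows that their $\mathcal W_2$-distance is at most $\sqrt\theta$.

By \eqref{perturb}, the distance from $\mu_n$ to the law of $s(z)S'$ is at most
$\sqrt\theta+\sqrt{d\theta'}$. Rescaling the coordinates shows that the
distance between $f'$ and $f$ is at most $\frac\tau2\sqrt{d\theta}$. Hence
$\mathcal W_2(\P_\zeta,\mu_n)\le(1+2\tau)\sqrt{d\theta}$, and
\[
\mathcal W_2(\P_X,\mu_n)^2\le(1+2\tau)^2d\theta+\sum_{j>d}\lambda_j
\le(1+2\tau)^2D .
\]
Finally, $D\le e_n(X)^2$ by Theorem \ref{main}(a).
\end{proof}

In the applications below we take $\eta=1/10$.

\subsection{Regular spectra and the normal distribution}

\begin{Cor}\label{regular}
Assume that $X$ has infinitely many positive eigenvalues and that
$\lambda_j/\varphi(j)$ is bounded away from $0$ and $\infty$, where $\varphi$
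is regularly varying with index $-b\le-1$. Then there is a constant $K$ such
that \eqref{intro} holds for all large $n$. Moreover,
\[
\mathcal W_2(\P_X,\mu_n)
=\Big(1+O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)\Big)e_n(X).
\]
\end{Cor}

\begin{proof}
As $n\to\infty$ we have $\theta\to0$ and $d\to\infty$, with
$\lambda_{d+1}\le\theta<\lambda_d$. Potter's bounds
\cite[Theorem 1.5.6]{BGT} give a constant $A\ge1$ such that
\[
A^{-1}(j'/j)^{b/2}\le\lambda_j/\lambda_{j'}\le A(j'/j)^{b+1}
\qquad(1\le j\le j').
\]
The left inequality shows that $\rho_j^2\ge1/2$ for $j\le(2A)^{-2/b}d$. The
right one gives $\lambda_1/\theta\le A(d+1)^{b+1}$. So \eqref{A} holds for
large $n$ with a fixed $\kappa$. The right inequality also gives
$\log n\le\frac12\sum_{j\le d}\log(\lambda_j/\lambda_{d+1})=O(d)$, so $d$ is of
order $\log n$. Now apply Theorems \ref{main} and \ref{equal}, noting that
$\theta\le D/d\le e_n(X)^2/d$.
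\end{proof}

Next let $X\sim\Normal(0,I_d)$ and $n=\lceil e^{Rd}\rceil$, with a fixed rate
$R>0$. Then $\theta=n^{-2/d}$ and \eqref{A} holds for large $d$, with $\kappa$
depending on $R$. Thus $e(\alpha_n)\le e_{\lfloor n/K\rfloor}(X)$ with
$K=K(R)$, Theorem \ref{equal} applies, and
\[
e(\alpha_n)^2=n^{-2/d}\big(d+\log d+O(1)\big)\qquad\text{as } d\to\infty .
\]
In the language of source coding, these explicit codes have total redundancy
$\frac12\log d+O(1)$ nats. By Lemma \ref{lower}, no code improves on this by
more than a bounded number of nats.

\subsection{Application to Brownian motion}

For Brownian motion in $L^2([0,1],dt)$ all the data are explicit:
\[
\lambda_j=\big(\pi(j-\tfrac12)\big)^{-2},\qquad
u_j(t)=\sqrt2\sin\big(\pi(j-\tfrac12)t\big).
\]
Put $x:=1/(\pi\sqrt\theta)$. Then $d=x+O(1)$, and Stirling's formula turns
\eqref{water} into $\log n=x+O(1)$. Hence
$D=2/(\pi^2\log n)+O((\log n)^{-2})$. By Theorem \ref{main}, the trigonometric
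sums \eqref{formula} satisfy
\[
e(\alpha_n)^2=\frac2{\pi^2\log n}+\frac{\log\log n}{\pi^2(\log n)^2}
+O\Big(\frac1{(\log n)^2}\Big),
\]
and the optimal squared error has the same expansion.

\subsection{Application to Riemann-Liouville processes}

For $\nu>0$ let $X_t=\int_0^t(t-s)^{\nu-1/2}\,dW_s$ in $L^2([0,1],dt)$, where
$W$ is a Brownian motion. By a theorem of Vu and Gorenflo, as applied in
\cite[Section 3]{LPW}, the eigenvalues satisfy
$\lambda_j\sim\Gamma(\nu+\frac12)^2(\pi j)^{-(2\nu+1)}$. Corollary
\ref{regular} therefore applies with $b=2\nu+1$. For general $\nu$ no closed
form of the eigenpairs is available. The first $O(\log n)$ of them must be
supplied as input to \eqref{formula}.

\end{document}
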